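# Self-concordant barriers for conic hulls: reducing the asymptotic factor from 256/27 to 27/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a convex set with nonempty interior has a self-concordant barrier function with parameter $\mu\ge1$. We prove that its conic hull has a logarithmically homogeneous self-concordant barrier function with parameter $\frac{27}{4}\mu+11\sqrt\mu+3$. For every $\mu\ge1$, this is smaller than the parameter of Freund, Jarre, and Schaible, which is asymptotic to $\frac{256}{27}\mu$. The gain comes from modifying the given barrier before it is homogenized: its Legendre transform is repeatedly averaged along rays, over windows of variable length. The new barrier is not given in closed form, and we do not claim that $27/4$ is optimal.

*Key words:* Convex set; Conic hull; Barrier function; Self-concordance; Legendre transform; Fractional programs

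## 1. Conic hulls and conic reformulations

The *conic hull* of a convex set $\mathcal S\subseteq\mathbb R^n$ is the convex cone

$$\tilde{\mathcal S}:=\{(y,t)\in\mathbb R^{n+1}\mid t>0,\ y/t\in\mathcal S\}.\tag{1}$$

We study how small the parameter of a self-concordant barrier for $\tilde{\mathcal S}$ can be made when $\mathcal S$ is known to have such a barrier with parameter $\mu$.

The question comes up whenever a convex program is put into conic form, and also in fractional programming. If $x_1>0$ on $\mathcal S$, then the substitution $t=1/x_1$, $y=tx$ of Charnes and Cooper [3] and Schaible [13] turns the minimization of $x_2/x_1$ over $\mathcal S$ into the minimization of $y_2$ over $\tilde{\mathcal S}\cap\{y_1=1\}$. The standard iteration bound for interior-point methods applied to this convex problem is proportional to the square root of the barrier parameter.

Freund, Jarre, and Schaible [5] obtained a parameter that is asymptotic to $\frac{256}{27}\mu\approx9.48\mu$. To our knowledge, this has remained the best general bound in terms of $\mu$ alone. We replace it by

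$$\mu^+:=\frac{27}{4}\mu+11\sqrt\mu+3.\tag{2}$$

Section 2 recalls the facts about self-concordance that we need and restates the problem in terms of the Legendre transform. Section 3 contains the main theorem and its proof. Section 4 discusses consequences and limitations.

In all that follows, $\mathcal S$ is convex with nonempty interior $\mathcal S^\circ$, and $\mu\ge1$.

## 2. Self-concordant barriers and their Legendre transforms

We use the following notion of Nesterov and Nemirovskii [10].

**Definition 1.** *A convex $C^3$ function $F:\mathcal S^\circ\to\mathbb R$ is a $\mu$-self-concordant barrier for $\mathcal S$ if it tends to $\infty$ at every boundary point of $\mathcal S$ and, for all $x\in\mathcal S^\circ$ and $v\in\mathbb R^n$,*

$$|F'''(x)[v,v,v]|\le2\,(F''(x)[v,v])^{3/2},\qquad (F'(x)[v])^2\le\mu\,F''(x)[v,v].\tag{3}$$

The kernel of $F''(x)$ does not depend on $x$ [10, Section 2.1]. By (3) and the barrier property, both $\mathcal S^\circ$ and $F$ are invariant under translations along this kernel. We factor it out and assume from now on that $F''$ is positive definite.

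Convex functions are extended by $+\infty$ outside their domains, and $F^*(s)=\sup_x\{s^Tx-F(x)\}$ denotes the Legendre transform. We need two known results.

**Lemma 2.**

a) ([10, Section 2.4]) *The domain $\Omega$ of $F^*$ is an open convex cone, possibly $\mathbb R^n$. On $\Omega$, the function $F^*$ is $C^3$, has a positive definite Hessian, and satisfies the first inequality in (3). It tends to $\infty$ at $\partial\Omega$, and $(F^*)''(s)[s,s]\le\mu$ for all $s\in\Omega$.*

b) (Banach [1]) *If a symmetric trilinear form on a Euclidean space satisfies $|T[\xi,\xi,\xi]|\le\|\xi\|^3$ for all $\xi$, then $|T[\xi_1,\xi_2,\xi_3]|\le\|\xi_1\|\|\xi_2\|\|\xi_3\|$ for all $\xi_1,\xi_2,\xi_3$.*

For $f\in C^3(\Omega)$, $s\in\Omega$, and $\xi\in\mathbb R^n$, we write

$$q=f''(s)[s,s],\quad m=f''(s)[s,\xi],\quad H=f''(s)[\xi,\xi],\quad A=f'''(s)[\xi,\xi,\xi].\tag{4}$$

**Definition 3.** *Let $0\le a<1/\mu$ and $\Gamma>0$. A function $f\in C^3(\Omega)$ with positive definite Hessian is $(a,\Gamma)$-admissible if, for all $s$ and $\xi$, we have $q\le\mu$ and*

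$$Z:=A+\Phi(H,m)\le0,\qquad \Phi(H,m):=6aHm-4a^2m^3-2\Gamma(H-am^2)^{3/2}.\tag{5}$$

Since $m^2\le qH\le\mu H$, the quadratic form $g:=H-am^2$ in $\xi$ is positive definite. Condition (5) says that the cubic form $\mathcal C:=A+6aHm-4a^2m^3$ satisfies

$$|\mathcal C|\le2\Gamma g^{3/2}.\tag{6}$$

By Lemma 2, $F^*$ is $(0,1)$-admissible. For $a>0$, inequality (6) is Hildebrand's projective self-concordance [8] of $af^*$, written in dual variables. The next lemma is essentially one direction of his characterization of that property. We include the short proof.

**Lemma 4.** *Let $f$ be $(a,\Gamma)$-admissible with $a>0$, and let $|f-F^*|\le C$ on $\Omega$. Then $G=f^*$ has domain $\mathcal S^\circ$, is $C^3$, and satisfies $|G-F|\le C$. For every $\vartheta\ge\Gamma^2+3a$, the function*

$$F^+(y,t)=\vartheta\,G(y/t)-(\vartheta/a)\log t$$

*is a $(\vartheta/a)$-self-concordant barrier for $\tilde{\mathcal S}$.*

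**Proof.** Conjugation gives $F-C\le G\le F+C$. Thus $G$ has domain $\mathcal S^\circ$ and tends to $\infty$ at its boundary. The function $f$ is strictly convex and tends to $\infty$ at $\partial\Omega$, so $\nabla f$ maps $\Omega$ bijectively onto $\mathcal S^\circ$, with inverse $\nabla G$ [12, Theorem 26.5]. By the inverse function theorem, $G$ is $C^3$. Its first three derivatives at $x=\nabla f(s)$ in the direction $v=\nabla^2f(s)\xi$ are $m$, $H$, and $-A$.

Consider a point $(y,t)$ with $y/t=x$, and write an arbitrary direction as $(tv-\sigma y,-\sigma t)$. As in [10, 5], the first three derivatives of $F^+$ in this direction are

$$d_1=\vartheta\Big(\frac\sigma a+m\Big),\quad d_2=\vartheta\Big(\frac{\sigma^2}a+2\sigma m+H\Big),\quad d_3=\vartheta\Big(\frac{2\sigma^3}a+6\sigma^2m+6\sigma H-A\Big).$$

With $U=(\sigma+am)/\sqrt a$, they become

$$d_1=\vartheta U/\sqrt a,\qquad d_2=\vartheta(U^2+g),\qquad d_3=\vartheta\big(2\sqrt a\,(U^3+3Ug)-\mathcal C\big).\tag{7}$$

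Hence $d_2\ge0$ and $d_1^2\le(\vartheta/a)d_2$. By (6) and the Cauchy–Schwarz inequality,

$$d_3^2\le4\vartheta^2(3a+\Gamma^2)\big(\tfrac13(U^3+3Ug)^2+g^3\big)\le4\vartheta^3(U^2+g)^3=4d_2^3.$$

The barrier property is clear at boundary points with $t>0$. For $t\to0$, note that $\exp(-G/\mu)$ is concave, because $m^2\le\mu H$. It therefore has an affine majorant, and $t\exp(-G(y/t)/\mu)$ is bounded on bounded sets. Since $1/a>\mu$,

$$F^+=-\vartheta\mu\log\big(t\exp(-G(y/t)/\mu)\big)-\vartheta(1/a-\mu)\log t$$

tends to $\infty$ at boundary points with $t=0$ as well. □

## 3. Main result

The earlier dimension-free constructions use the function

$$\vartheta F(y/t)-\vartheta\alpha\mu\log t,\qquad\vartheta,\alpha>0.\tag{8}$$

It was introduced in [10, Section 5.1], where the parameter $800\mu$ was obtained. Freund, Jarre, and Schaible [5] optimized $\vartheta$ and $\alpha$ on the basis of (3) and reached the parameter

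$$\mu\gamma(\mu)=1+\frac\mu9\,(\sqrt{\alpha_0}+2)^4\,\frac{\sqrt{\alpha_0}-1}{\sqrt{\alpha_0}+1},\qquad\alpha_0=4+\frac3{\sqrt\mu}.\tag{9}$$

Here $\gamma$ decreases from about $24.365$ to $256/27$. Nesterov [9] gave a simpler proof of the bound $(3.08\sqrt\mu+3.57)^2$, and Hildebrand [8] uses (9) to pass from affine to projective self-concordance. A bound of a different kind comes from the canonical barrier [7, 4], which has parameter at most $n+1$ on every proper cone in $\mathbb R^{n+1}$. That bound does not benefit from a small value of $\mu$.

We keep the shape of (8), but replace $F$ by a bounded perturbation of it.

**Theorem 5.** *Let $\mathcal S\subseteq\mathbb R^n$ be a convex set with nonempty interior, and let $F$ be a $\mu$-self-concordant barrier for $\mathcal S$, where $\mu\ge1$. Set*

$$\mu^+=\frac{27}4\mu+11\sqrt\mu+3,\qquad\alpha=3+\frac2{\sqrt\mu},\qquad\vartheta=\frac{\mu^+}{\alpha\mu}.$$

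*Then there is a convex $C^3$ function $G$ on $\mathcal S^\circ$ such that*

$$F^+(y,t)=\vartheta\,G(y/t)-\vartheta\alpha\mu\log t\tag{10}$$

*is a $\mu^+$-self-concordant barrier for $\tilde{\mathcal S}$. The difference $|G-F|$ is bounded by a constant depending only on $\mu$. Moreover, $\mu^+<\mu\gamma(\mu)$ for every $\mu\ge1$.*

The function (10) is logarithmically homogeneous by its form.

The proof raises $a$ from $0$ to $1/(\alpha\mu)$ in small steps, while keeping an $(a,\Gamma)$-admissible function at hand. If this function is left unchanged, then for large $\mu$ the number $\Gamma^2$ may have to grow like $(1-a\mu)^{-3}$. We average the function along rays at each step, and this lowers the exponent from $3$ to $2$. The two leading constants are

$$\min_{\alpha>1}\alpha(1-1/\alpha)^{-3}=\frac{256}{27}\qquad\text{and}\qquad\min_{\alpha>1}\alpha(1-1/\alpha)^{-2}=\frac{27}4.$$

The averaging is a monotone scheme for a nonlinear diffusion equation, of the kind studied by Barles and Souganidis [2]. The idea of propagating a tensor inequality by examining the directions in which it is tight comes from Hamilton's maximum principle [6]. We work directly with the discrete steps, so no results on partial differential equations are needed.

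We first fix the parameters. Let

$$\beta=\frac{17}{10},\qquad b_*=\frac{\sqrt\mu}{2(\sqrt\mu+1)},\qquad\tau_*=\log(1+b_*).$$

For $0\le\tau\le\tau_*$, define

$$\begin{gathered}b=\exp(\tau)-1,\qquad\Lambda=(1+b)\mu,\qquad a=b/\Lambda,\\ \frac1\varepsilon=(\sqrt\mu+\beta)(1+b)^{3/2}-\beta,\qquad\Gamma=\frac1{\varepsilon\sqrt\Lambda},\qquad\omega=1+3\varepsilon.\end{gathered}\tag{11}$$

Then $(a,\Gamma)=(0,1)$ at $\tau=0$, and $a=1/(\alpha\mu)$ at $\tau=\tau_*$. On the whole interval we have $0<\varepsilon\le1$, $a\mu\le1/3$, and

$$\frac{da}{d\tau}=\frac1\Lambda,\qquad2\,\frac{d\Gamma}{d\tau}=\Gamma\,(2+3\beta\varepsilon).\tag{12}$$

Bernoulli's inequality gives $1/\varepsilon\ge\sqrt\mu+4b$. The concave function $(\sqrt\mu+4b)(1-2b)$ of $b$ is at least $1$ at $b=0$ and at $b=b_*$, hence also in between. These two facts yield

$$4b\varepsilon\le1-\varepsilon,\qquad2b\le1-\varepsilon,\tag{13}$$

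and consequently

$$b\omega\le\tfrac54(1-\varepsilon),\qquad b\omega\le b(1+4\varepsilon)\le\tfrac12(1-\varepsilon)(1+4\varepsilon)\le\tfrac{25}{32}.\tag{14}$$

The following elementary inequality will control the growth of $\Gamma$. The term with the factor $d$ is the contribution of the averaging.

**Lemma 6.** *Let $b,\varepsilon,\omega$ be as in (11). Let the real numbers $\eta,\rho,w$ satisfy*

$$\eta^2\le\rho\le1,\qquad\omega w\ge4\eta^2-2\rho+2\varepsilon(1-b\rho)\eta.\tag{15}$$

*Put*

$$d=\tfrac18\exp\big(2(1-\rho)/\omega\big),\quad\varepsilon_1=\varepsilon(1-b\eta^2),\quad\varepsilon_2=\varepsilon\big(1+b(\omega-\rho)\big),\quad N=\eta(1-w)+\varepsilon_1.$$

*Then*

$$\Theta:=3\eta^2+\varepsilon(6\eta-2b\eta^3)+d\,\big[6N^2-12\varepsilon_2wN-6(\omega-\rho)w^2-2\omega w^3\big]\le2+\tfrac{81}{16}\varepsilon.\tag{16}$$

**Proof.** Let $u=(1-\rho)/\omega\in[0,1]$ and $Y=\frac\omega4(w+2-2u)$. We first show that

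$$3Y+d\,\big[8Y(1-w)^2-6(1-\rho)w^2-2\omega w^3\big]\le2\omega.\tag{17}$$

The cubic terms in $w$ cancel. With $\kappa=\exp(-2u)$, inequality (17) is equivalent to

$$4-6w-u(4-8w+10w^2)\le\kappa\,(4-6w+12u).$$

For $u=0$ this is an identity. For $u>0$, put $\chi=(1-\kappa)/u$. The inequality then reads

$$10w^2-(8-6\chi)w+4+12\kappa-4\chi\ge0.$$

The minimum of the left-hand side over $w$ is $2.4+12\kappa-1.6\chi-0.9\chi^2$. Since $\tanh u\le u$, we have $0<\chi\le1+\kappa$. The minimum is therefore at least $8.6\kappa-0.9\kappa^2-0.1$, which is positive for $\exp(-2)\le\kappa\le1$. This proves (17).

By (15),

$$Y\ge Y_0:=\eta^2+\tfrac12\varepsilon(1-b\rho)\eta+\tfrac32\varepsilon,$$

so (17) remains true with $Y_0$ in place of $Y$. Comparing that inequality with the definition of $\Theta$ gives

$$\Theta\le2+\varepsilon\big(\tfrac32+V\big)-dW,\tag{18}$$

where

$$V=\tfrac92\eta+b\big(\tfrac32\rho\eta-2\eta^3\big),\qquad W=8Y_0(1-w)^2+18\varepsilon w^2-6N^2+12\varepsilon_2wN.$$

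Next, we bound $W$ from below. Put $z=\eta+\varepsilon_1$ and $\Delta=\varepsilon_2-\varepsilon_1=\varepsilon b(\omega-\rho+\eta^2)$. By (14), $0\le\Delta\le\frac54\varepsilon(1-\varepsilon)$. Since $N=z(1-w)+\varepsilon_1w$,

$$W=(8Y_0-6z^2)(1-w)^2+12\Delta zw(1-w)+\big(18\varepsilon+6\varepsilon_1(\varepsilon_1+2\Delta)\big)w^2.$$

From $0\le\varepsilon_1\le\varepsilon$, we get

$$8Y_0-6z^2\ge(1-\varepsilon)(2\eta^2+6\varepsilon)+\varepsilon\big[2(1-\eta)(3-\eta)-4b\eta(\rho-3\eta^2)\big].$$

The last bracket is nonnegative. For $\eta\le0$, it is at least $6-4$. For $\eta\ge0$, we use $4b\eta(\rho-3\eta^2)\le2\eta(1-\eta^2)\le4(1-\eta)$. Moreover, $\frac32z^2\le2\eta^2+6\varepsilon_1^2\le2\eta^2+6\varepsilon$. Hence

$$W\ge\tfrac32(1-\varepsilon)z^2(1-w)^2+12\Delta zw(1-w)+18\varepsilon w^2.\tag{19}$$

Using $12\Delta\le15\varepsilon(1-\varepsilon)$ and completing the square, we obtain

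$$W\ge\big(18-\tfrac{75}2\varepsilon(1-\varepsilon)\big)\varepsilon w^2\ge8\varepsilon w^2.\tag{20}$$

For $\eta\le0$, we have $V\le0$. For $\eta\ge0$, the bounds $0\le b\le\frac12$ give

$$V\le\max\big\{\tfrac92\eta,\ \tfrac{21}4\eta-\eta^3\big\}\le\tfrac34+\tfrac{15}4\eta=\tfrac{57}{16}+\tfrac{15}4\big(\eta-\tfrac34\big).$$

Thus (18) and (20) prove (16) when $\eta\le\frac34$.

Finally, let $\eta>\frac34$. As $d\ge\frac18$, it suffices to show that $W\ge30\varepsilon(\eta-\frac34)$. For $w\ge1$, this follows from (20), so let $w<1$. We use (15), together with $2(1-b\rho)\ge1+\varepsilon$ and $\eta^2\ge4\eta-3$, to get

$$\omega(w-3\eta+2)\ge(4\eta-3)(\eta-2\varepsilon)+\varepsilon^2\eta\ge(4\eta-3)(\eta-\varepsilon)^2/\eta\ge0.$$

Therefore $w\ge\frac14+3(\eta-\frac34)>0$, and so $w^2\ge3(\eta-\frac34)$. All three terms in (19) are now nonnegative, and $W\ge18\varepsilon w^2\ge54\varepsilon(\eta-\frac34)$. □

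The next lemma carries out one step. We call $f$ *admissible at $\tau$* if it is $(a,\Gamma)$-admissible for the values in (11).

**Lemma 7.** *There are constants $h_0,C>0$, depending only on $\mu$, with the following property. If $0<h\le h_0$, $0\le\tau\le\tau_*-h^2$, and $f$ is admissible at $\tau$, then there is a function $\hat f$ that is admissible at $\tau+h^2$ and satisfies $|\hat f-f|\le Ch^2$ on $\Omega$.*

**Proof.** All parameters in (11) are taken at $\tau$. The constants in $O(\cdot)$ depend only on $\mu$, and $h$ is assumed small in terms of $\mu$. For functions of $r\in[-1,1]$, we use the two averages

$$\mathbb E\varphi=\frac12\int_{-1}^1\varphi\,dr,\qquad\langle\varphi\rangle=\frac34\int_{-1}^1(1-r^2)\varphi\,dr.$$

Integration by parts gives

$$\mathbb E[r\varphi]=\tfrac13\langle d\varphi/dr\rangle.\tag{21}$$

*Uniform estimates.* Let $s\in\Omega$. By homogeneity, it is enough to consider directions $\xi$ for which the quantities (4) of $f$ at $s$ satisfy

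$$g=H-am^2=1.\tag{22}$$

Then $1\le H\le\frac32$. By (6) and $m^2\le\mu H$, we have $|A|=O(H^{3/2})$ at all points and in all directions. Lemma 2b) and $q\le\mu$ then show that, for $\frac12\le t\le2$,

$$\Big|\frac d{dt}f''(ts)[\xi,\xi]\Big|=O\big(f''(ts)[\xi,\xi]\big).$$

So, for $t=1+O(h)$, the Hessians $f''(ts)$ and $f''(s)$ agree up to a factor $1+O(h)$. At these points $ts$, all second and third derivatives of $f$ in the directions $s$ and $\xi$ are $O(1)$. All error terms below rest on these two facts; no fourth derivatives of $f$ occur.

*Construction of $\hat f$.* Put $K=\omega\Lambda$. Regard $q$ for the moment as a variable in $[-\mu/2,3\mu/2]$, and define

$$p=1-aq,\qquad\lambda=\frac qp,\qquad\sigma_0(q)=\frac{\sqrt3\,\varepsilon}{2p}\exp\Big(\frac{\Lambda-\lambda}K\Big).\tag{23}$$

The logarithmic derivative $L=\sigma_0'/\sigma_0$ satisfies

$$L=\frac ap-\frac1{Kp^2},\qquad L^2-L'=\frac1{K^2p^4}.\tag{24}$$

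We have $\frac12\le p\le\frac76$ and $aK=b\omega\le\frac{25}{32}$. Hence $L$ is negative and bounded away from $0$, uniformly in $\tau$. Thus $\sigma_0$ has a smooth decreasing inverse $Q$, defined on a compact interval $I\subset(0,\infty)$.

Let $c$ be the function on $I$ that vanishes at the left endpoint and satisfies $c'(\sigma)=-\frac13\sigma Q(\sigma)$. At $\sigma=\sigma_0(q)$ we have $\sigma Q'=1/L$, and (24) gives

$$3c''=-q-\frac1L,\qquad3\sigma c'''=-\frac1{K^2p^4L^3}.\tag{25}$$

We define

$$J(s,\sigma)=\mathbb E\,f\big((1+h\sigma r)s\big)+h^2c(\sigma),\qquad\hat f(s)=\min_{\sigma\in I}J(s,\sigma).\tag{26}$$

Since $\mathbb Er=0$, Taylor's formula gives $\hat f-f=O(h^2)$.

From now on, $q=f''(s)[s,s]\in[0,\mu]$ again, and $p,\lambda,L$ are evaluated at this $q$. Using (21), we find

$$J_\sigma=\tfrac13h^2\sigma\big(q-Q(\sigma)+O(h)\big),\qquad J_{\sigma\sigma}=\tfrac13h^2\big(q-Q(\sigma)-\sigma Q'(\sigma)+O(h)\big).$$

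So $J_\sigma$ is negative at the left endpoint of $I$ and positive at the right one. At each of its zeros,

$$\sigma=\sigma_0(q)+O(h),\qquad J_{\sigma\sigma}=\tfrac13h^2\big(-1/L+O(h)\big)>0.\tag{27}$$

There is therefore exactly one zero $\sigma(s)$, and it is the minimizer in (26). By the implicit function theorem, $\sigma(\cdot)$ is $C^2$. Hence $\nabla\hat f(s)=\nabla_sJ(s,\sigma(s))$ is $C^2$, and $\hat f$ is $C^3$.

Put $k=h\sigma(s)$ and $s_r=(1+kr)s$. With $\sigma(s)$ held fixed, $J(\cdot,\sigma(s))$ touches $\hat f$ from above at $s$. Consequently,

$$\hat f''(s)[s,s]\le\mathbb E\,f''(s_r)[s_r,s_r]\le\mu.$$

It remains to show that $\hat f''$ is positive definite and that $\hat f$ satisfies (5) at $\tau+h^2$.

*Derivatives of $\hat f$.* Define

$$P_r=f'''(s_r)[s,\xi,\xi],\qquad X_r=f'''(s_r)[s,s,\xi]+2m,\qquad P=\langle P_r\rangle,\qquad X=\langle X_r\rangle.$$

Let $\ell$ be the derivative of $\log\sigma(\cdot)$ at $s$ in the direction $\xi$. By (21),

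$$J_{\sigma s}[\xi]=h\,\mathbb E\Big[r\big((1+kr)f''(s_r)[s,\xi]+f'(s_r)[\xi]\big)\Big]=\tfrac13hk\big(X+O(h)\big).$$

Differentiating the identity $J_\sigma=0$ and using (27), we get

$$\ell=LX+O(h).\tag{28}$$

Put $\xi_r=(1+kr)\xi+kr\ell s$. Let $m_r,H_r,A_r,Z_r$ be the quantities (4) and (5) for $f$ at $(s_r,\xi_r)$. Then $Z_r\le0$, and

$$\frac{dH_r}{dr}=k(P_r+2H+2\ell m)+O(h^2),\qquad\frac{dm_r}{dr}=k(X_r+\ell q)+O(h^2).\tag{29}$$

We abbreviate

$$\dot H=P+2H+2\ell m,\qquad\dot m=X+\ell q,\qquad\dot g=\dot H-2am\dot m.$$

Let $\hat m,\hat H,\hat A$ be the quantities (4) for $\hat f$ at $(s,\xi)$. We have $\sigma(s+t\xi)=\sigma(s)(1+t\ell)+O(t^2)$ as $t\to0$, and $J_\sigma$ vanishes at the minimizer. So $\hat f(s+t\xi)$ and $J(s+t\xi,\sigma(s)(1+t\ell))$ agree to third order at $t=0$. (This is a standard device for partial minimization; compare [11, Lemma 3]. No uniformity in $s$ is needed here.)

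In the second of these two functions, the argument of $f$ is $s_r+t\xi_r+t^2kr\ell\xi$. This gives the first two of the following formulas. The third comes from differentiating $\nabla\hat f=\nabla_sJ$ in the direction $\xi$ and pairing the result with $s$.

$$\begin{aligned}\hat H&=\mathbb EH_r+2k\ell\,\mathbb E\big[rf'(s_r)[\xi]\big]+k^2\ell^2c'',\\ \hat A&=\mathbb EA_r+6k\ell\,\mathbb E\big[rf''(s_r)[\xi_r,\xi]\big]+k^2\ell^3\sigma c''',\\ \hat m&=\mathbb Em_r+k\ell\,\mathbb E\big[rf'(s_r)[s]\big].\end{aligned}$$

By (21), (25), (27), and (28), they become

$$\begin{aligned}\hat H-\mathbb EH_r&=\tfrac13k^2\,(2\ell m-\ell\dot m)+O(h^3),\\ \hat A-\mathbb EA_r&=\tfrac13k^2\Big(3\ell\dot H+3\ell P-\frac{X^3}{K^2p^4}\Big)+O(h^3),\\ \hat m-\mathbb Em_r&=\tfrac13k^2\,\ell q+O(h^3).\end{aligned}\tag{30}$$

In particular, $\hat H=H+O(h)>0$, so $\hat f''$ is positive definite.

Let $\hat Z$ be the expression (5) for $\hat f$, with the parameters at $\tau+h^2$. We expand $\Phi$ about $(\mathbb EH_r,\mathbb Em_r)$, which is allowed by (22), and obtain

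$$\begin{aligned}\hat Z={}&\mathbb EZ_r+h^2\Phi_\tau+(\hat A-\mathbb EA_r)+\Phi_H(\hat H-\mathbb EH_r)+\Phi_m(\hat m-\mathbb Em_r)\\&-\tfrac12\,\mathbb E\,\mathcal Q(H_r-\mathbb EH_r,\ m_r-\mathbb Em_r)+O(h^3).\end{aligned}\tag{31}$$

Here all derivatives of $\Phi$ are taken at $(H,m)$, and $\mathcal Q$ is the quadratic form of the Hessian of $\Phi$ with respect to $(H,m)$. Explicitly,

$$\begin{gathered}\Phi_H=6am-3\Gamma,\qquad\Phi_m=6aH-12a^2m^2+6\Gamma am,\\ \mathcal Q(\dot H,\dot m)=12a\dot m\dot g+6\Gamma a\dot m^2-\tfrac32\Gamma\dot g^2.\end{gathered}\tag{32}$$

By (29)–(31), $\hat Z=\mathbb EZ_r+O(h^2)$. If $\mathbb EZ_r\le-h$, then $\hat Z<0$, as required. We may therefore assume that

$$\mathbb E|Z_r|\le h.\tag{33}$$

*Consequences of near equality in* (5). Introduce the normalized variables

$$\eta=\frac m{\sqrt\Lambda},\qquad\rho=\frac\lambda\Lambda,\qquad w=\frac X{\Gamma Kp^2},$$

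and define $d,\varepsilon_2,N,\Theta$ by the formulas of Lemma 6. From $m^2\le qH=q(1+am^2)$ and $q\le\mu$, we get $\eta^2\le\rho\le1$. Also, $w=O(1)$. Put $\delta_r=h+|Z_r|^{1/2}$. By (33), both averages of $\delta_r$ are $O(h^{1/2})$.

For $|t|\le1$, the function $t\mapsto Z(s_r,\xi_r+ts_r)$ is nonpositive, and it and its second derivative are $O(1)$. Its derivative at $t=0$ is therefore $O(|Z_r|^{1/2})$. Written out, this says

$$3P_r+2m\Phi_H+q\Phi_m=O(\delta_r).\tag{34}$$

By (22) and (32), relation (34) is equivalent to

$$P_r+2H=2p(\Gamma m+1-am^2)+O(\delta_r).\tag{35}$$

We also need a lower bound for $X$. In this paragraph, $g[\cdot,\cdot]$ and $\mathcal C[\cdot,\cdot,\cdot]$ denote the symmetric multilinear forms of $g$ and $\mathcal C$ at $s_r$. Write $s_r=\nu\xi_r+\zeta$ with $g[\xi_r,\zeta]=0$. Then

$$g[\xi_r,\xi_r]=1+O(h),\qquad\nu=pm+O(h),\qquad g[\zeta,\zeta]=p^2(\lambda-m^2)+O(h).$$

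We have $\mathcal C[\xi_r,\xi_r,\xi_r]=2\Gamma+O(\delta_r)$. The derivative considered above equals $3\nu Z_r+3\mathcal C[\xi_r,\xi_r,\zeta]$, so $\mathcal C[\xi_r,\xi_r,\zeta]=O(\delta_r)$. By (6) and Lemma 2b), $\mathcal C[\xi_r,\zeta,\zeta]\ge-2\Gamma g[\zeta,\zeta]-O(h)$. Together, these give

$$\mathcal C[s_r,s_r,\xi_r]\ge\Gamma p^2(4m^2-2\lambda)-O(\delta_r).$$

On the other hand, polarizing the definition of $\mathcal C$ gives

$$\mathcal C[s_r,s_r,\xi_r]=X_r-2m+6aqm-4a^2q^2m+O(h)=X_r-2p^2m(1-a\lambda)+O(h).$$

We apply $\langle\cdot\rangle$ and divide by $\Gamma\Lambda p^2$. The result is

$$\omega w\ge4\eta^2-2\rho+2\varepsilon(1-b\rho)\eta-O(h^{1/2}).$$

Thus (15) holds after increasing $w$ by $O(h^{1/2})$, which changes $\Theta$ by $O(h^{1/2})$. Lemma 6 yields

$$\Theta\le2+\tfrac{81}{16}\varepsilon+O(h^{1/2}).\tag{36}$$

*Evaluation of* (31). By (35), $\mathbb E|P_r-P|=O(h^{1/2})$. Hence (29) gives, uniformly in $r$,

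$$H_r-\mathbb EH_r=kr\dot H+O(h^{3/2}).$$

The function $m_r$ need not be nearly affine in $r$. However, projecting it onto the affine functions and using (21) and (29), we can write

$$m_r-\mathbb Em_r=k\big(r\dot m+\varphi(r)\big)+O(h^2),\qquad\varphi=O(1),\quad\mathbb E[r\varphi]=0.$$

The remainder $\varphi$ contributes with a favorable sign, because (14) implies

$$\Phi_{mm}=6a\Gamma\,(1-b\eta^2-4\varepsilon b\eta)\ge0.$$

Indeed, the average of $\mathcal Q$ in (31) equals

$$\tfrac13k^2\mathcal Q(\dot H,\dot m)+k^2\Phi_{mm}\mathbb E\varphi^2+O(h^{5/2})\ \ge\ \tfrac13k^2\mathcal Q(\dot H,\dot m)-O(h^{5/2}).$$

We insert this bound, (30), and (32) into (31). We drop $\mathbb EZ_r\le0$, and use (34) to absorb $\ell(3P+2m\Phi_H+q\Phi_m)$ into the error. This gives

$$\hat Z\le h^2\Phi_\tau+\tfrac13k^2B+O(h^{5/2}),\tag{37}$$

where

$$B=\tfrac34\Gamma\dot g^2+3(\ell-2a\dot m)\dot g+3\Gamma\dot m(\ell-a\dot m)-\frac{X^3}{K^2p^4}.$$

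By (24), (28), and (35), the following identities hold up to $O(h^{1/2})$:

$$\dot m=\Gamma pw(K-\lambda),\qquad\ell-a\dot m=-\Gamma pw,\qquad\ell-2a\dot m=-\Gamma pw\,\frac{\varepsilon_2}\varepsilon,$$

$$\dot g=P+2H+2m(\ell-a\dot m)=\frac{2pN}\varepsilon.$$

Since $\Gamma^2\Lambda=\varepsilon^{-2}$, it follows that

$$B=\frac{\Gamma p^2}{\varepsilon^2}\big[3N^2-6\varepsilon_2wN-3(\omega-\rho)w^2-\omega w^3\big]+O(h^{1/2}).$$

By (23) and (27), $\frac13k^2=2h^2\varepsilon^2d/p^2+O(h^3)$. Finally, (12) and (22) give

$$\Phi_\tau=\frac{3\Gamma m^2+6m-2am^3}\Lambda-2\frac{d\Gamma}{d\tau}=\Gamma\big[3\eta^2+\varepsilon(6\eta-2b\eta^3)-2-3\beta\varepsilon\big].$$

Substituting into (37) and using (36), we arrive at

$$\hat Z\le\Gamma h^2(\Theta-2-3\beta\varepsilon)+O(h^{5/2})\le-\tfrac3{80}\Gamma\varepsilon h^2+O(h^{5/2}).$$

As $\Gamma\varepsilon=\Lambda^{-1/2}\ge(2\mu)^{-1/2}$, the right-hand side is negative once $h$ is small in terms of $\mu$. □

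**Proof of Theorem 5.** Choose an integer $M$ so large that $h=(\tau_*/M)^{1/2}\le h_0$. The function $F^*$ is admissible at $\tau=0$. Applying Lemma 7 $M$ times gives a function $f$ that is admissible at $\tau_*$ and satisfies $|f-F^*|\le C\tau_*$. Let $G=f^*$.

From now on, all parameters in (11) are taken at $\tau_*$, so $1/a=\alpha\mu$ and $\vartheta/a=\mu^+$. Lemma 4 gives the assertions about $G$ and $F^+$, provided that $\vartheta\ge\Gamma^2+3a$. This condition is equivalent to

$$\frac1{b\varepsilon^2}\le\frac{27}4\mu+11\sqrt\mu.\tag{38}$$

To verify it, put

$$u=1-2b=\frac1{\sqrt\mu+1}\in(0,\tfrac12],\qquad T=(1+b)^{3/2},\qquad\chi=\frac{\beta(T-1)}b.$$

Since $1/\sqrt\mu=u/(2b)$, inequality (38) reads

$$\big(T+\tfrac12\chi u\big)^2\le\tfrac{27}8(1-u)+\tfrac{11}2u.$$

Now $T^2=\frac18(3-u)^3\le\frac{27}8(1-u)+\frac98u^2$. It thus suffices to show that

$$\chi\big(T+\tfrac14\chi u\big)+\tfrac98u\le\tfrac{11}2.$$

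Convexity of $T$ as a function of $u$ gives $T\le1.84-0.88u$. Taylor's formula gives $\chi\le\beta(\frac32+\frac38b)\le2.87-0.3u$. So the left-hand side is at most

$$(2.87-0.3u)(1.84-0.16u)+1.125u=5.2808+0.1138u+0.048u^2<5.4.$$

This proves (38).

It remains to compare $\mu^+$ with (9). Write $\sqrt{\alpha_0}=2+z$, so that $z>0$ and $4z+z^2=3/\sqrt\mu$. The identity

$$9(4+z)^4(1+z)-(3+z)\big(768+320(4z+z^2)\big)=928z^2+688z^3+153z^4+9z^5$$

shows that $\mu\gamma(\mu)\ge\frac{256}{27}\mu+\frac{320}{27}\sqrt\mu+1$. Hence

$$\mu\gamma(\mu)-\mu^+\ge\tfrac{295}{108}\mu+\tfrac{23}{27}\sqrt\mu-2>0\qquad\text{for all }\mu\ge1.\qquad\square$$

## 4. Discussion

The two parameters compare as follows.

| $\mu$ | $\mu\gamma(\mu)$ from [5] | $\mu^+$ from Theorem 5 |
|---|---|---|
| $1$ | $24.36$ | $20.75$ |
| $10$ | $135.4$ | $105.3$ |
| $100$ | $1070$ | $788$ |
| $\mu\to\infty$ | $\sim\frac{256}{27}\mu$ | $\sim\frac{27}4\mu$ |

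Restriction to an affine subspace that meets the interior does not increase the parameter of a barrier. Theorem 5 therefore applies to every such section of $\tilde{\mathcal S}$, including the feasible set of the reformulated fractional program in Section 1. For large $\mu$, the square root of the parameter, which governs the iteration bound, is multiplied by a factor that tends to $27/32$.

The theorem is consistent with the optimality statement in [5], which concerns the functions (8). In fact, the leading constant cannot be lowered within that family, even on a half-line. Let $1\le\mu'<\mu$, and choose a smooth function $q:\mathbb R\to[\mu',\mu]$ with $0\le q'\le2q+2q^{3/2}$ and with equality on the right at one point. Let $f$ satisfy $f''(s)=q(\log s)/s^2$ for $s>0$. Then $s^3f'''=q'-2q$, and $F=f^*$ is a $\mu$-self-concordant barrier for a half-line. At the chosen point, there is a direction with $H=1$, $m=\sqrt q$, and $A=2$.

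Suppose that (8) is a self-concordant barrier for this $F$, and put $a=1/(\alpha\mu)$. Taking $U=0$ in (7), convexity gives $aq\le1$. Hence $\mathcal C\ge2$, and self-concordance gives $\vartheta(1-aq)^3\ge1$. Taking $\xi=0$ in (7) shows that the parameter is at least

$$\frac\vartheta a\ge\frac q{aq(1-aq)^3}\ge\frac{256}{27}\mu'.$$

Theorem 5 has two limitations. First, although $G^*$ is obtained from $F^*$ by finitely many one-dimensional operations (26), and their number depends only on $\mu$, we have not analyzed the cost of evaluating $G$. The explicit function (8) may well remain preferable in an implementation. Second, we prove no matching lower bound, and the best possible asymptotic factor for conic hulls remains undetermined.
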